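# Generic Existence and Uniqueness of Solutions without Well-Posedness on the Ball of a Dual Daugavet Space

Claude

*Autonomous unpublished manuscript*

**Abstract** We construct a nonseparable dual Banach space $Z$ with the Daugavet property on whose unit ball generic optimization problems are uniquely solvable and ill posed. Let $f$ be a real-valued function on the ball which is bounded from below and weakly upper semicontinuous. Outside a $\sigma$-porous set, the bounded weakly continuous perturbations of $f$ have exactly one minimizer. The same holds for linear perturbations if $f$ is also uniformly norm continuous. Yet every one of the perturbed problems has a minimizing sequence isometrically equivalent to the basis of $\ell_1$. Moreover, the operators from $Z$ into any Banach space attain their norm outside a $\sigma$-porous set, so the Daugavet property is compatible with Lindenstrauss' property A. The density of $Z$ is $\max\{\mathfrak c,\aleph_2\}$, which is the least possible if the continuum hypothesis fails.

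**Key words:** Generic existence • Well-posed problem • Variational principle • Porosity • Daugavet property • Norm attaining operator

**Mathematics Subject Classifications (2020):** Primary: 49K40, 46B20; Secondary: 46B04, 46B26, 54E52

## 1 Introduction

Let $X$ be a completely regular space and let $C(X)$ be the Banach space of bounded continuous real functions on $X$, with the sup-norm. A function on $X$ which is bounded from below is *well posed* if each of its minimizing nets has a cluster point. For a function $f$ bounded from below put
$$E(f)=\{g\in C(X): f+g \text{ has a minimizer}\},\qquad W(f)=\{g\in C(X): f+g\text{ is well posed}\}.$$
Kenderov and Revalski [11, Theorem 20.3] proved that, for a proper lower semicontinuous $f$, residuality of $E(f)$ implies residuality of $W(f)$, provided that $X$ is *game determined*. This means that the second player has a winning strategy in a certain topological game on $X$. We shall not need the rules of the game, only the fact that metrizable spaces and compact spaces are game determined. The implication fails for the sigma-product of uncountably many intervals [11, Example 20.4]. That space is sequentially compact, so the failure is visible only to nets.

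Our aim is to determine how badly the implication can fail on the unit ball $B$ of a dual Banach space $Z$. Such a ball is game determined both in the norm topology and in the weak\* topology. Two extensions of the theorem therefore suggest themselves. One is to use the weak topology, which lies between these two. The other is to keep the norm topology and to perturb only by linear functionals, as in Stegall's principle [19].

We show that both extensions fail on one and the same ball, and that this ball may be as far from well-posedness as the Daugavet property makes it. Recall that $Z$ has the *Daugavet property* if $\|\mathrm{Id}+T\|=1+\|T\|$ for each rank-one operator $T$ on $Z$. Equivalently, every slice of $B$ contains points at distance almost $2$ from any prescribed unit vector [6].

In Theorem 4.1 we obtain a dual space $Z$ with the Daugavet property such that the following holds for $X=(B,\text{weak})$ and every upper semicontinuous $f:X\to\mathbb R$ which is bounded from below. The function $f+g$ has a unique minimizer for all $g\in C(X)$ outside a $\sigma$-porous set, whereas $W(f)=\emptyset$, and ill-posedness is always witnessed by a sequence. If $f$ is also uniformly norm continuous, then $C(X)$ may be replaced by $Z^*$. The continuous functions $f$, for instance $f=0$, are the ones that fall under the assumptions of [11]. No statement of this kind can hold for all lower semicontinuous $f$, since lowering one value of a constant function produces a well-posed problem. The theorem also shows that $Z$ has *Lindenstrauss' property A*, that is, the norm attaining operators from $Z$ into any Banach space are dense. Section 5 contains bounds on how far the example itself can be improved.

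The closest earlier results known to us for linear perturbations point in the opposite direction. By a theorem of Bourgain and Stegall (see [3, Section 3.5]), the support functionals of a separable, closed, bounded, convex, nondentable set form a set of the first category. Kenderov, Moors and Sciffer [10] reached the same conclusion for the ball of every infinite-dimensional $C(K)$. In a space with an equivalent locally uniformly rotund norm, strongly exposing functionals are dense if the norm attaining functionals are residual (Moors and Tan [14]), and also if the space has property A (Jung, Martín and Rueda Zoca [5], improving Lindenstrauss [12]). Question (Q2) of [5] asks whether property A always implies the density of absolutely strongly exposing operators. By Theorem 4.1 the answer is negative even among dual spaces with the Daugavet property. On the topological side, Kenderov, Kortezov and Moors [9] gave weakly continuous, nowhere norm continuous maps of $\alpha$-favorable spaces into $\ell_\infty$. There the domain is an auxiliary space, while here we have to control the whole ball.

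The construction uses several known ideas. Placing a new point over each old point in a new direction goes back to Poulsen [17]; see also Argyros, Odell and Rosenthal [1]. Generating a pointwise compact set by halved sums is Tsirelson's device [20]. Kadets and Werner [7], following Bourgain and Rosenthal, obtained the Daugavet property by repeatedly adding almost $\ell_1$-orthogonal vectors. Our rank-one perturbations resemble those of Lindenstrauss [12] and Schachermayer [18], and porosity enters as in Deville and Revalski [4]. The special role of densities above $\aleph_1$ for Daugavet spaces was found by López-Pérez and Rueda Zoca [13]. Transfinite forms of the Daugavet property are studied in [2].

## 2 Preliminary Results and Notions

All linear spaces are real, and no axioms beyond ZFC are assumed. A *slice* of a unit ball $B$ is a set $\{x\in B:\varphi(x)>1-\delta\}$, where $\|\varphi\|=1$ and $\delta>0$. It is a *weak\* slice* if $\varphi$ belongs to the predual. We put $\kappa=\max\{\mathfrak c,\aleph_2\}$. By Hausdorff's formula $\kappa=\aleph_2^{\aleph_0}$, and so $\kappa^{\aleph_0}=\kappa$.

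A subset $A$ of a Banach space is *porous* if there are $c,r_0>0$ with the following property: for every $p\in A$ and $r\in(0,r_0]$ there is $p'$ with $\|p'-p\|\le r$ such that the closed ball with center $p'$ and radius $cr$ misses $A$. Countable unions of porous sets are called *$\sigma$-porous*. They are of the first category.

The first lemma is an elementary case of Hajnal's free set theorem (see [8]).

**Lemma 2.1.** *Let $J$ have cardinality $\aleph_2$ and let $c(\xi)$ be a countable set for each $\xi\in J$. For every $n$ there are distinct $\xi_1,\dots,\xi_n\in J$ such that $\xi_i\notin c(\xi_j)$ whenever $i\ne j$.*

*Proof.* Choose successively disjoint sets $J_1,\dots,J_n\subset J$ of cardinality $\aleph_1$ so that $J_i$ misses $c(\xi)$ for all $\xi\in J_1\cup\dots\cup J_{i-1}$. Then, for $i=n,n-1,\dots,1$, choose $\xi_i\in J_i\setminus\bigcup_{j>i}c(\xi_j)$. ■

Let $F$ be a real function on a set $B$, bounded from below. We say that $C\subset B$ is an *$\varepsilon$-trap* for $F$ if
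$$\inf_{B\setminus C}F>\inf_BF\qquad\text{and}\qquad \sup_CF\le\inf_BF+\varepsilon .$$
The second lemma produces traps that survive perturbations.

**Lemma 2.2.** *Let $m=\inf_BF$, $x_0\in C\subset B$, $r,\varepsilon>0$ and $0<\lambda\le1$. Suppose that $F(x_0)\le m+\lambda r/2$ and $\sup_CF\le m+\varepsilon$. Let $F'$ satisfy*
$$|F'-F|\le r\ \text{ on } B,\qquad F'(x_0)=F(x_0)-r,\qquad F'\ge F-(1-\lambda)r\ \text{ on } B\setminus C .$$
*Then $C$ is an $(\varepsilon+3r)$-trap for every $G$ with $|G-F'|\le\lambda r/8$ on $B$.*

*Proof.* We have $G(x_0)\le m-r+5\lambda r/8$, while $G\ge m-r+7\lambda r/8$ outside $C$. Since $|G-F|\le 9r/8$, we also have $\sup_CG-\inf_BG\le\varepsilon+9r/4$. ■

Finally, we recall the Dixmier–Ng theorem.

**Proposition 2.3 ([15]).** *Suppose that the closed unit ball of a normed space $Z$ is compact in a Hausdorff locally convex topology $\tau$ on $Z$. Then $Z$ is canonically isometric to $H^*$, where $H$ is the Banach space of linear functionals on $Z$ that are $\tau$-continuous on the ball.*

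## 3 Construction of the Ball

We begin with the index set. Define sets $\Lambda_\alpha$, $\alpha<\omega_1$, by recursion. The set $\Lambda_\alpha$ consists of all tuples
$$s=(\alpha,M_s,y_s,k_s,\xi_s),$$
where

- $M_s$ is a countable, possibly empty, subset of $\bigcup_{\beta<\alpha}\Lambda_\beta$ such that $M_t\subset M_s$ for all $t\in M_s$;
- $y_s$ is a function from $M_s$ to $[-1,1]$;
- $k_s\ge2$ is an integer and $\xi_s<\omega_2$ is an ordinal.

Put $\Gamma=\bigcup_\alpha\Lambda_\alpha$ and $\Gamma_k=\{s\in\Gamma:k_s=k\}$. Since $\kappa^{\aleph_0}=\kappa$, the set $\Gamma$ has at most $\kappa$ elements.

Write $t<s$ if $t\in M_s$. This is a strict partial order. A set $D\subset\Gamma$ is a *down-set* if $M_s\subset D$ for all $s\in D$. Examples are $M_s$ and
$$D_s=\{t\in\Gamma: t\not\ge s\}.$$
Every countable subset of $\Gamma$ lies in a countable down-set, and the latter lies in $\bigcup_{\beta<\alpha}\Lambda_\beta$ for some $\alpha<\omega_1$.

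We work in $\mathbb R^\Gamma$ with the pointwise topology. Let $e_s$ be the unit vectors, $h_s(x)=x(s)$ the coordinate functionals, and $P_D$ the multiplication by the characteristic function of $D$. Extend $y_s$ by zero and put
$$w_s=\Big(1-\frac1{k_s}\Big)y_s,\qquad x_s=w_s+e_s .$$
Call $z_1,\dots,z_n\in\mathbb R^\Gamma$ *unrelated* if, for $i\ne j$, there are no $t\in\operatorname{supp}z_i$ and $t'\in\operatorname{supp}z_j$ with $t\le t'$. In particular, unrelated vectors have disjoint supports. A nonempty, pointwise closed, absolutely convex set $A\subset\mathbb R^\Gamma$ is *admissible* if it obeys two rules:

(R1) if $y_s\in A$, then $x_s\in A$;

(R2) if $z_1,\dots,z_n\in A$ are unrelated, then $(z_1+\dots+z_n)/(2\sqrt n)\in A$.

Let $B$ be the intersection of all admissible sets. It is the smallest admissible set. Thus a property holds throughout $B$ as soon as the vectors that have it form an admissible set.

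**Lemma 3.1.** *Let $x\in B$. Then*

*(a) $|x(t)|\le1$ for all $t\in\Gamma$, and $\|P_{\Gamma_k}x\|_2\le k$ for all $k\ge2$;*

*(b) $P_Dx\in B$ for every down-set $D$.*

*Proof.* The vectors satisfying (a) form a closed absolutely convex set. It obeys (R2) because the supports are disjoint. It obeys (R1) because $w_s(s)=0$ and $(1-1/k)k+1=k$.

The set $A=\{x\in B:P_Dx\in B\}$ is also closed and absolutely convex. It obeys (R2) because $P_D$ maps unrelated vectors to unrelated vectors. It obeys (R1) because $P_Dx_s=x_s$ when $s\in D$, and $P_Dx_s=(1-1/k_s)P_Dy_s$ when $s\notin D$. ■

By (a), the set $B$ is pointwise compact and its elements have countable supports. Let $Z$ be the linear span of $B$, normed so that $B$ is its closed unit ball. By Proposition 2.3, $Z=H^*$ for a Banach space $H$ containing all $h_s$. The cardinality of $Z$ is at most $\kappa$. The formula
$$\rho(x)=\Big(\sum_{k\ge2}2^{-k}k^{-2}\|P_{\Gamma_k}x\|_2^2\Big)^{1/2}$$
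defines a second norm on $Z$, and $\rho(x)\le\|x\|$.

Call $s\in\Gamma$ *active* if $y_s\in B$. In this case $w_s,x_s\in B$, $e_s\in Z$ and $\|h_s\|=h_s(x_s)=1$. The next lemma describes the points of $B$ whose $s$-th coordinate is large.

**Lemma 3.2.** *Let $s$ be active and $k\ge2$. Each of the following seminorms on $Z$ is dominated by the norm:*
$$\begin{aligned}
p_1(x)&=\|P_{M_s}x-x(s)w_s\|+|x(s)|,\\
p_2(x)&=\tfrac13\|P_{D_s}x-x(s)w_s\|+|x(s)|,\\
p_3(x)&=\tfrac1k\|P_{\{t\in\Gamma_k:\ t>s\}}x\|_2+|x(s)|.
\end{aligned}$$

*Proof.* Let $p$ be one of them and put $A=\{x\in B:p(x)\le1\}$. The set $A$ is absolutely convex. It is pointwise closed, since $\|\cdot\|$ and $\|\cdot\|_2$ are pointwise lower semicontinuous. By Lemma 3.1,
$$x\in B,\ x(s)=0\quad\Longrightarrow\quad x\in A. \tag{1}$$
We show that $A$ is admissible.

To check (R1), let $y_t\in A$. Then $t$ is active and $x_t\in B$. If $t\not\ge s$, then $x_t(s)=0$ and (1) applies. If $t=s$, then $p(x_t)=1$. Let $t>s$. Then $p_1(e_t)=p_2(e_t)=0$, while $p_3(e_t)$ equals $1/k$ if $k_t=k$ and $0$ otherwise. So in all cases $p(e_t)\le1/k_t$, and
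$$p(x_t)\le(1-1/k_t)\,p(y_t)+1/k_t\le1 .$$

To check (R2), let $z_1,\dots,z_n\in A$ be unrelated and put $x=(z_1+\dots+z_n)/(2\sqrt n)\in B$. By (1) we may assume that $z_1(s)\ne0$. Then $z_2,\dots,z_n$ vanish on $M_s\cup\{s\}$. Hence $|x(s)|\le1/2$. If $p=p_1$, we get $p(x)\le p(z_1)/2\le1$. If $p=p_2$, Lemma 3.1(b) gives $p(x)\le\frac13(1+\frac12)+\frac12=1$. If $p=p_3$, disjointness of the supports gives $\|P_{\Gamma_k}x\|_2\le k/2$, and so $p(x)\le1$. ■

For active $s$ and $0<\delta\le1$ put
$$S(s,\delta)=\{x\in B:x(s)\ge1-\delta\}.$$
This set is pointwise compact, and it contains both $x_s$ and a weak\* slice. For $x\in S(s,\delta)$ we have
$$\|P_{D_s}x-w_s\|\le4\delta\qquad\text{and}\qquad\rho(x-x_s)\le6\delta . \tag{2}$$
The first inequality follows from $p_2(x)\le1$. For the second, write
$$x-x_s=(P_{D_s}x-w_s)+(x(s)-1)e_s+P_{\{t:\ t>s\}}x .$$
The three terms have $\rho$-norm at most $4\delta$, $\delta$ and $\delta$, the last one because $p_3(x)\le1$ for every $k$.

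We come to the main step. The point $x_s$ can be made $\ell_1$-orthogonal to a given separable subspace, while given functionals ignore all coordinates from $s$ upwards.

**Proposition 3.3.** *Let $w\in Z$ with $\|w\|<1$, let $N\subset Z$ be a separable subspace, and let $\Phi\subset Z^*$ be countable. There is an active $s$ with $w_s=w$ such that*

*(a) $\|z+ax_s\|=\|z\|+|a|$ for all $z\in N$ and $a\in\mathbb R$;*

*(b) $\varphi(x)=\varphi(P_{D_s}x)$ for all $\varphi\in\Phi$ and $x\in Z$.*

*Proof.* Choose $k\ge2$ with $y:=w/(1-1/k)\in B$. The coordinate functionals are norm continuous, so some countable down-set $M$ contains the supports of $w$ and of all elements of $N$. Take $\alpha<\omega_1$ with $M\subset\bigcup_{\beta<\alpha}\Lambda_\beta$ and consider the active indices
$$s(\xi)=(\alpha,M,y|_M,k,\xi),\qquad \xi<\omega_2 .$$
Each $s=s(\xi)$ has $w_s=w$. It also satisfies (a), since Lemma 3.2 gives
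$$\|z\|+|a|\ge\|z+ax_s\|\ge p_1(z+ax_s)=\|z\|+|a|.$$

It remains to show that, for a fixed $\varphi\in Z^*$, the identity in (b) fails for at most $\aleph_1$ values of $\xi$. Suppose otherwise. By scaling vectors of the form $x-P_{D_{s(\xi)}}x$, we obtain for $\aleph_2$ values of $\xi$ a vector $z_\xi\in B$, supported in $\{t:t\ge s(\xi)\}$, with $\varphi(z_\xi)>0$. Hence there are $\varepsilon>0$ and a set $J$ of cardinality $\aleph_2$ such that $\varphi(z_\xi)>\varepsilon$ for $\xi\in J$. Put
$$c(\xi)=\{\eta<\omega_2: s(\eta)\le t\text{ for some }t\in\operatorname{supp}z_\xi\}.$$
These sets are countable, because supports are countable and each index has countably many predecessors.

Given $n$, take $\xi_1,\dots,\xi_n$ from Lemma 2.1. The vectors $z_{\xi_1},\dots,z_{\xi_n}$ are unrelated. Indeed, if $t\in\operatorname{supp}z_{\xi_i}$, $t'\in\operatorname{supp}z_{\xi_j}$ and $t\le t'$, then $s(\xi_i)\le t'$. So $\xi_i\in c(\xi_j)$, which forces $i=j$. Now (R2) yields
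$$n\varepsilon<\varphi(z_{\xi_1}+\dots+z_{\xi_n})\le2\sqrt n\,\|\varphi\|,$$
which is false for large $n$. ■

**Corollary 3.4.** *Let $U$ be a nonempty relatively weakly open subset of $B$ and let $N\subset Z$ be a separable subspace. There is an active $s$ such that $S(s,\delta)\subset U$ for all sufficiently small $\delta$, and $\|z+ax_s\|=\|z\|+|a|$ for all $z\in N$, $a\in\mathbb R$. In particular, $U$ has diameter $2$ and contains a weak\* slice, and $Z$ has the Daugavet property.*

*Proof.* Choose $w\in U$ with $\|w\|<1$. There are $\varepsilon>0$ and a finite set $\Phi$ of norm-one functionals such that $U$ contains every $x\in B$ with $|\varphi(x-w)|<\varepsilon$ for all $\varphi\in\Phi$. Take $s$ from Proposition 3.3. For $x\in S(s,\delta)$ and $\varphi\in\Phi$ we get from (2)
$$|\varphi(x-w)|=|\varphi(P_{D_s}x-w_s)|\le4\delta .$$
Thus $S(s,\delta)\subset U$ when $\delta<\varepsilon/4$. Taking $N$ one-dimensional, we see that $U$ contains a unit vector at distance $2$ from any prescribed unit vector. This gives the last assertions. ■

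## 4 Generic Existence without Well-Posedness

We can now prove the main result.

**Theorem 4.1.** *There is a dual Banach space $Z$ with the Daugavet property, of cardinality at most $\max\{\mathfrak c,\aleph_2\}$, with the following properties. Let $X$ be its closed unit ball with the weak topology, and let $f:X\to\mathbb R$ be upper semicontinuous and bounded from below.*

*(a) For every $g\in C(X)$, the function $f+g$ has a minimizing sequence isometrically equivalent to the unit vector basis of $\ell_1$. It is well posed neither in the weak nor in the norm topology.*

*(b) For all $g$ outside a $\sigma$-porous subset of $C(X)$, the function $f+g$ has exactly one minimizer.*

*(c) If $f$ is also uniformly norm continuous, then $f+g$ has exactly one minimizer for all $g$ outside a $\sigma$-porous subset of $Z^*$.*

*(d) For every Banach space $Y\ne\{0\}$, all operators outside a $\sigma$-porous subset of $\mathcal L(Z,Y)$ attain their norm, and do so at exactly one pair $\pm x$ of unit vectors.*

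*Proof.* We take the space $Z$ of Section 3.

(a) Put $F=f+g$. The sets $U_n=\{x\in B:F(x)<\inf_BF+1/n\}$ are nonempty and open in $X$. By Corollary 3.4 we can choose successively $u_n\in U_n$ such that $\|z+au_n\|=\|z\|+|a|$ for all $z\in\operatorname{span}\{u_1,\dots,u_{n-1}\}$ and $a\in\mathbb R$. Then $(u_n)$ is minimizing and $\|\sum a_nu_n\|=\sum|a_n|$. A weak cluster point of $(u_n)$ would lie in its closed span, a copy of $\ell_1$. All its coordinates there would be $0$ and their sum would be $1$, which is impossible.

The remaining parts rest on one observation. Let $\mathcal C_n$ be the family of the sets $S(s,\delta)$ with $s$ active and $\delta\le1/n$. Suppose that, for every $n$, a function $F$ has a $1/n$-trap $C_n\in\mathcal C_n$. A minimizing sequence lies eventually in each $C_n$. So these pointwise compact sets have the finite intersection property, and $\bigcap_nC_n\ne\emptyset$. By the definition of a trap, this intersection is exactly the set of minimizers of $F$. By (2), the $\rho$-diameter of $C_n$ is at most $12/n$. Hence $F$ has exactly one minimizer.

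If the traps are instead of the form $C_n\cup(-C_n)$ with $C_n\in\mathcal C_n$, the same argument shows that minimizers exist. Any two of them satisfy $\min\{\rho(x-x'),\rho(x+x')\}\le12/n$ for all $n$, and so they agree up to sign.

(b) It suffices to show that, for each $n$, the set of those $g\in C(X)$ for which $f+g$ has no $1/n$-trap in $\mathcal C_n$ is porous. Let $g\in C(X)$ and $0<r\le1/(4n)$. Put $F=f+g$ and $m=\inf_BF$. By Corollary 3.4, the open set $\{F<m+r/2\}$ contains some $C=S(s,\delta)\in\mathcal C_n$. The function
$$b(x)=\max\{0,\ 1-(1-x(s))/\delta\}$$
belongs to $C(X)$, takes values in $[0,1]$, equals $1$ at $x_s$ and vanishes outside $C$. Apply Lemma 2.2 with $F'=F-rb$, $x_0=x_s$, $\lambda=1$ and $\varepsilon=r/2$. It shows that $C$ is a $1/n$-trap for $f+\tilde g$ whenever $\|\tilde g-(g-rb)\|_\infty\le r/8$. This proves (b).

For (c) and (d) we have to fix $\delta$ before choosing $s$. This is the purpose of the following claim.

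*Claim. Let $F:X\to\mathbb R$ be upper semicontinuous, $0<\delta\le1$ and $\eta>0$. Suppose that*
$$|F(x)-F(x')|\le\eta\quad\text{whenever } x,x'\in B,\ \|x-x'\|\le8\delta . \tag{3}$$
*Then for every $w$ with $\|w\|<1$ there is an active $s$ such that $F(x_s)\le F(w)$ and $F\le F(w)+2\eta$ on $S(s,\delta)$.*

Put $v=w/(1+4\delta)$. For $u\in\{w,v\}$ and $j\ge1$, the set $\{F<F(u)+1/j\}$ is a weak neighborhood of $u$ in $B$. Hence there is a countable $\Phi\subset Z^*$ such that, for $u\in\{w,v\}$ and $x\in B$,
$$\varphi(x)=\varphi(u)\ \text{ for all }\varphi\in\Phi\quad\Longrightarrow\quad F(x)\le F(u). \tag{4}$$
Take $s$ from Proposition 3.3 for $w$ and $\Phi$. Since $P_{D_s}x_s=w$, (4) gives $F(x_s)\le F(w)$. For $x\in S(s,\delta)$ put
$$x'=\frac{x+(w-P_{D_s}x)}{1+4\delta}.$$
By (2), $x'\in B$ and $\|x'-x\|\le8\delta$. Also $\varphi(x')=\varphi(v)$ for all $\varphi\in\Phi$, and $\|v-w\|\le4\delta$. Therefore
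$$F(x)\le F(x')+\eta\le F(v)+\eta\le F(w)+2\eta,$$
and the claim is proved.

(c) For $j\ge n$, let $A_{n,j}$ be the set of those $g\in Z^*$ for which $F=f+g$ has no $1/n$-trap in $\mathcal C_n$ and satisfies (3) with $\delta=1/j$ and $\eta=1/(4n)$. Each $f+g$ is uniformly continuous. So, by the observation above, $f+g$ has exactly one minimizer whenever $g$ lies in none of the sets $A_{n,j}$. We show that $A_{n,j}$ is porous.

Let $g\in A_{n,j}$, $m=\inf_BF$ and $0<r\le1/(8n)$. The nonempty open set $\{F<m+\delta r/2\}$ contains some $w$ with $\|w\|<1$. The claim provides $C=S(s,\delta)\in\mathcal C_n$ with
$$F(x_s)\le m+\frac{\delta r}2,\qquad \sup_CF\le m+\varepsilon,\quad\text{where }\varepsilon=\frac r2+\frac1{2n}. \tag{5}$$
The function $F'=F-rh_s$ satisfies the assumptions of Lemma 2.2 with $x_0=x_s$ and $\lambda=\delta$, and we have $\varepsilon+3r\le1/n$. Thus the ball with center $g-rh_s$ and radius $\delta r/8$ misses $A_{n,j}$.

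(d) For $T\in\mathcal L(Z,Y)$ put $F_T(x)=-\|Tx\|$. This function is even, Lipschitz and upper semicontinuous on $X$, and $|F_T-F_{\tilde T}|\le\|T-\tilde T\|$ on $B$. Define sets $A_{n,j}$ of operators as in (c), using $F_T$ and traps of the form $C\cup(-C)$ with $C\in\mathcal C_n$. Again it suffices to prove that they are porous.

For $T\in A_{n,j}$ and $0<r\le1/(8n)$, find $C=S(s,\delta)$ satisfying (5) for $F=F_T$. The second inequality in (5) then holds on $C\cup(-C)$. Choose a unit vector $y\in Y$ with $Tx_s=\|Tx_s\|\,y$ and put
$$T'x=Tx+r\,x(s)\,y .$$
Then $\|T'-T\|=r$ and $F_{T'}(x_s)=F_T(x_s)-r$. Outside $C\cup(-C)$ we have $|x(s)|<1-\delta$, so that $F_{T'}\ge F_T-(1-\delta)r$ there. By Lemma 2.2, the ball with center $T'$ and radius $\delta r/8$ misses $A_{n,j}$. ■

Part (c) applies, in particular, to every concave Lipschitz function on the ball.

## 5 Concluding Remarks

Parts (a) and (b) of Theorem 4.1 for $f=0$, together with [11, Theorem 20.3], show that $X$ is not game determined. Nevertheless $X$ is fragmented by a complete metric. Indeed, the weights in the definition of $\rho$ identify $B$, in its pointwise topology, with a weakly compact subset of $\ell_2(\Gamma)$. Such a set is norm complete and norm fragmented, and the topology of $X$ is finer than the pointwise one. So in [11, Theorem 20.7] completeness of the fragmenting metric cannot replace the requirement that its topology contain the original one, even for the ball of a dual space.

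In [11, Example 20.4] one has $E(f)=C(X)$. On a unit ball with the weak topology this is incompatible with Theorem 4.1(a), which even forces $E(f)$ to have empty interior. To see this, let $(u_n)$ be a minimizing sequence for $f+g$ without weak cluster points. By a theorem of Valdivia [21], a subset of a Banach space on which all weakly continuous real functions on the space are bounded is relatively weakly compact. Hence some weakly continuous $\psi$ is unbounded on $(u_n)$. For every $\varepsilon>0$, the function $f+g+\varepsilon/(1+|\psi|)$ has the same infimum as $f+g$ and does not attain it. The exceptional set in Theorem 4.1(b) is therefore necessarily dense.

We turn to the size of the example. The following bound is a Cantor scheme version of the Bourgain–Stegall argument.

**Proposition 5.1.** *Let $X$ be the unit ball of a Banach space $V$ with the weak topology, and suppose that all nonempty open subsets of $X$ have norm diameter $2$. Let $f:X\to\mathbb R$ be upper semicontinuous and bounded from below, and let $P$ be $C(X)$ or $V^*$. If $f+g$ has a minimizer for residually many $g\in P$, then $\operatorname{dens}V\ge\mathfrak c$.*

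*Proof.* For $U\subset P$ let $M_f(U)$ be the set of all minimizers of the functions $f+g$, $g\in U$. We first show that every nonempty open $U$ contains nonempty open sets $U_0,U_1$ with $\operatorname{dist}(M_f(U_0),M_f(U_1))\ge1$.

Let $U$ contain the ball with center $g$ and radius $2r$, and put $m=\inf(f+g)$. The open set $\{f+g<m+r/8\}$ has diameter $2$. So it contains points $x_0,x_1$ such that $\varphi(x_0)>7/8$ and $\varphi(x_1)<-7/8$ for some norm-one $\varphi\in V^*$. Let $U_0$ and $U_1$ be the open balls of radius $r/8$ about $g-r\varphi$ and $g+r\varphi$. Comparing $x\in M_f(U_0)$ with $x_0$, we get
$$m-r\varphi(x)-\frac r8\le m+\frac r8-\frac{7r}8+\frac r8,$$
that is, $\varphi(x)\ge1/2$. In the same way $\varphi\le-1/2$ on $M_f(U_1)$.

Now let $O_n\subset P$ be dense open sets such that minimizers exist for all $g\in\bigcap_nO_n$. Iterate the splitting, shrinking the open sets of level $n$ so that they have diameter less than $1/n$ and their closures lie in $O_n$ and in the preceding set. Each branch of the resulting dyadic tree determines an element of $\bigcap_nO_n$. Choosing one minimizer for each branch, we obtain a $1$-separated set of cardinality $\mathfrak c$. ■

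In a Daugavet space all nonempty relatively weakly open subsets of the ball have diameter $2$ [16]. Hence, if the continuum hypothesis fails, our space $Z$ has the least density of a Daugavet space satisfying either (b) or (c) of Theorem 4.1. For the geometric property in Corollary 3.4 the size is optimal with no assumption on the continuum.

**Proposition 5.2.** *Let $V=H^*$ have the Daugavet property, and suppose that every nonempty relatively weakly open subset of its ball contains a weak\* slice. Then $\operatorname{dens}H\ge\max\{\mathfrak c,\aleph_2\}$.*

*Proof.* Passing to adjoint operators shows that $H$ has the Daugavet property. So $H$ contains a copy of $\ell_1$ [6], and $\operatorname{dens}V\ge\mathfrak c$. The ball of $V$ has a weak\* dense subset of cardinality at most $\operatorname{dens}H$. By the assumption this subset is weakly dense, so its convex hull is norm dense. Thus $\operatorname{dens}H\ge\operatorname{dens}V\ge\mathfrak c$.

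Suppose that $\operatorname{dens}H=\aleph_1$. By [13, Theorem 3.6], for a Daugavet space of this density there is a unit vector $u\in H^{**}=V^*$ with $\|h+u\|=\|h\|+1$ for all $h\in H$. Then $u$ has supremum $1$ on every weak\* slice. So the slice $\{u<0\}$ contains no weak\* slice, a contradiction. ■

Consequently both our space $Z$ and its predual have density exactly $\max\{\mathfrak c,\aleph_2\}$. We do not know whether, under the continuum hypothesis, a Daugavet space of density $\aleph_1$ can satisfy (b) or (c) of Theorem 4.1 by some other mechanism.
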